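# FAST DEVIATION RATES FOR PROGRESSIVE MIXING AVERAGED OVER PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Progressive mixing combines $M$ estimates of a conditional probability at an expected cost of order $(\log M)/n$. Its excess risk, however, is known to reach $n^{-1/2}$ with a probability that is only polynomially small. We show that averaging the rule over the orderings of the sample restores a fast rate. With probability $1-\delta$, the averaged rule has excess risk at most of order
$$\frac{L}{n}\Big(1+\frac{\log(1/\delta)}{\log L}\Big)^2,\qquad L=\log(8M).$$
Nothing is assumed about the true conditional probability, and the rule does not depend on $\delta$. We determine the worst-case quantiles of its excess risk, up to constants, for all $n$, $M$ and $\delta$. We also show that of order $\log(1/\delta)$ random orderings suffice for a fast rate, and that this number is nearly necessary.

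*Key words and phrases:* Aggregation, bagging, conditional probability, deviation inequality, progressive mixture rule, random permutation.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be a random sample with labels in $\{0,1\}$, and let $f(x)=P\{Y=1|X=x\}$. Given $M$ candidates for $f$, none of which need be correct, we seek a combination that predicts almost as well as the best one.

The classical solution is the progressive mixture rule, which averages the Bayes predictions made from the first $0,1,2,\ldots$ observations (Barron (1987), Yang and Barron (1999), Catoni (2004)). Yang (2000) developed it for pattern recognition. Its expected excess risk has the optimal order $(\log M)/n$, whereas a rule that selects one candidate cannot improve on $n^{-1/2}$ in the worst case (see Juditsky, Rigollet and Tsybakov (2008)).

The excess risk of a combination can be negative, so a small mean says little about an individual sample. Audibert (2008) proved that the progressive mixture rule has no fast exponential deviation inequality. Already for two candidates, its excess risk can be of order $n^{-1/2}$ with probability $n^{-C}$. Later work therefore changed the method. The optimal deviation rate $(\log M+\log(1/\delta))/n$ is attained by Audibert's star estimator and by $Q$-aggregation (Dai, Rigollet and Zhang (2012), Lecué and Rigollet (2014)). Other fast-rate methods add an empirical minimization stage (Lecué and Mendelson (2009)), compose several algorithms (Mehta (2017)), or alter the losses that enter the weights (Wintenberger (2017), van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023)).

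Audibert's theorem concerns a single ordering of the data. Yang (2000, Section 7) had recommended averaging over all orderings, or over a number of random ones, and random reordering is part of his algorithms ACM and ARM (Yang (2001)). The justification was convexity, which shows that the expected risk cannot increase. To our knowledge, the deviations of the averaged rule have not been determined.

We show that the averaged rule does satisfy a fast deviation inequality, with the original likelihood weights, and we find its exact rate. Both of its averages are needed: the slow rate returns if one keeps only the last weights, or uses only a bounded number of orderings. A related effect is known in noise-free classification, where Larsen (2023) proved that bagging is an optimal learner. The mechanism here is different. Weights computed on small subsamples cannot agree on a point far from the best candidate, and convexity turns their disagreement into a gain in risk.

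Section 2 defines the rule, and Section 3 gives the matching upper and lower bounds. Section 4 treats fitted candidates and model selection. Section 5 concerns the number of permutations. All proofs are in Section 6.

## 2. Method of Combining

Let $f_1,\ldots,f_M$, $M\ge2$, be nonrandom functions with values in $[A,1-A]$, where $0<A<1/2$. For such a function $g$, write
$$K_g(x,y)=g(x)^y(1-g(x))^{1-y},\qquad \ell_g=\phi(K_g),$$
and put $\ell_j=\ell_{f_j}$. We assume that $\phi$ is twice continuously differentiable on $[A,1-A]$ and that, for some $\eta>0$,
$$\phi'<0,\qquad \phi''\ge\eta(\phi')^2. \tag{1}$$
Thus $e^{-\eta\phi}$ is concave. The main examples are logarithmic loss, $\phi(p)=-\log p$ with $\eta=1$, and squared loss, $\phi(p)=(1-p)^2$ with $\eta=1/2$.

For $S\subset\{1,\ldots,n\}$, let
$$\beta_S(j)=\frac{\exp\{-\eta\sum_{i\in S}\ell_j(Z_i)\}}{\sum_{k}\exp\{-\eta\sum_{i\in S}\ell_k(Z_i)\}},\qquad \tilde f_S=\sum_j\beta_S(j)f_j. \tag{2}$$
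For a permutation $\sigma$, write $\tilde f_{\sigma,m}$ for $\tilde f_S$ with $S=\{\sigma(1),\ldots,\sigma(m)\}$. Given $1\le N\le n$, define
$$\hat f_\sigma=\frac1N\sum_{m=0}^{N-1}\tilde f_{\sigma,m},\qquad \hat f=\frac1{n!}\sum_\sigma\hat f_\sigma. \tag{3}$$

Under logarithmic loss, $\hat f_\sigma$ is, up to relabeling of the sample, the estimator $\hat f_n^*$ of Yang (2000) with fixed candidates, equal prior weights and $N_n=N$. The default choice is $N=n$.

## 3. Deviation Risk Bound

**A. Excess risk.** Let $P$ be the law of $(X,Y)$, which is arbitrary, and let $\|\cdot\|$ be the $L_2$ norm under the law of $X$. Put $R(g)=P\ell_g$, fix a candidate $f_*$ of smallest risk, and define
$$\mathcal E(g)=R(g)-R(f_*).$$
Under squared loss, $\mathcal E(g)=\|f-g\|^2-\min_j\|f-f_j\|^2$. Under logarithmic loss it is the corresponding difference of Kullback-Leibler divergences.

Throughout, $c$ and $C$ are positive constants that depend only on $A$, $\phi$ and $\eta$, and may change between occurrences. For $0<\delta\le1/e$, set
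$$u=\log(1/\delta),\qquad L=\log(8M),\qquad \nu=\log L,\qquad s=\frac{Nu}{n\nu}.$$
Note that $u\ge1$ and $1\le\nu\le\sqrt L$. The rate turns out to be
$$\psi=\min\left\{1,\ \frac LN+\min\left(\sqrt{\frac un},\ \frac LN\,s^2\right)\right\}.$$

**B. Upper bound for the averaged rule.**

**Theorem 1.** *For every $P$ and every list of candidates, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le C\,\frac LN(1+s^2)-\frac{c\,\nu}{L(1+s)}\,\|\hat f-f_*\|^2. \tag{4}$$
*Moreover, $P\{\mathcal E(\hat f)>C\psi\}\le\delta$.*

**Remarks.** 1. For $N=n$ and fixed $M$, an excess risk of $n^{-1/2}$ now has probability $\exp\{-\Omega(n^{1/4})\}$. With a single ordering this probability can be polynomial in $1/n$.

2\. The negative term in (4) supports the view of Yang (2000) that combining helps when candidates are hard to tell apart. Suppose that two distinct candidates tie for the smallest risk in a fixed problem, and take $N=n$. Then $\hat f$ is far from at least one of them. Applying (4) to both shows that $\hat f$ is strictly better than every candidate with probability $1-\exp\{-\Omega(n^{1/3})\}$.

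**C. A matching lower bound.** Neither the square of $u$ nor the factor $\nu$ is an artifact of the proof.

**Theorem 2.** *For all $n,N,M$ and $\delta$, there are a distribution $P$ and $M$ candidates for which $P\{\mathcal E(\hat f)\ge c\psi\}>\delta$. The same holds for the average of $\hat f_\sigma$ over any collection of permutations chosen independently of the data.*

With $N=n$, the averaged rule thus attains the optimal rate $(L+u)/n$ when $u=O(\log L)$, but not at every confidence level. If $\delta$ is known, the choice $N=\lceil n\min(1,\nu/u)\rceil$ gives the bound $CL(1+u/\nu)/n$. This is optimal for bounded $M$.

## 4. Implications for Procedures and for Model Selection

**A. Fitted candidates.** Consider $M$ estimation procedures with values in $[A,1-A]$, and let $n$ be even. For each ordered half-sample $T$, let $\hat f_{j,T}$ be the output of procedure $j$ on $T$. Combine these candidates by (3) on the other half, with $N=n/2$, and average the results over $T$. Call the average $\bar f$.

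**Corollary 1.** *With probability at least $1-\delta$,*
$$R(\bar f)\le \operatorname*{ave}_T\ \min_jR(\hat f_{j,T})+C\,\frac Ln\Big(1+\frac u\nu\Big)^2 .$$

No stability is required of the procedures. They are fitted once per split. We do not treat procedures refitted after every observation, or countably infinite lists.

**B. Averaging a selection rule.** The argument also applies when mixing is replaced by selection. Let $S$ contain each index independently with probability $t$, and let $E_t$ denote expectation over $S$ given the data. Let $\hat j(S)$ be the first minimizer of $\sum_{i\in S}\ell_j(Z_i)$. Then $E_tf_{\hat j(S)}$ is a subsample version of bagging (Breiman (1996), Bühlmann and Yu (2002)).

**Corollary 2.** *If $0<t\le\min(1/2,c\nu/u)$, then $\mathcal E(E_tf_{\hat j(S)})\le CL/(nt)$ with probability at least $1-\delta$.*

## 5. A Computationally Feasible Version

Take $N=n$. Draw permutations $\sigma_1,\ldots,\sigma_B$ uniformly, independently of each other and of the data, and put $\hat f^{(B)}=B^{-1}\sum_{k\le B}\hat f_{\sigma_k}$. Its weights can be computed in $O(BnM)$ operations.

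**Theorem 3.** *If $B\ge Cu$, then $\mathcal E(\hat f^{(B)})\le CLu^2/n$ with probability at least $1-\delta$.*

The next result shows that neither average can be dropped. Part (ii) extends the argument of Audibert (2008), who treated $B=1$.

**Theorem 4.** *Let $M=2$ and let $n$ be large. Each of the following holds for a suitable distribution and pair of candidates.*

(i) *If $g$ is an average of $\tilde f_S$ over sets of size at least $n/2$, chosen independently of the data, then $P\{\mathcal E(g)\ge c\sqrt{(\log n)/n}\}\ge n^{-C}$.*

(ii) *For every $B$, $P\{\mathcal E(\hat f^{(B)})\ge c/\sqrt n\}\ge n^{-CB}$.*

Part (i) covers the weights of the algorithm ACM, however many permutations are used. Taking $n=\lceil u^5\rceil$ in (ii) shows that, for large $u$, the conclusion of Theorem 3 can hold for all $n$ only if $B\ge cu/\log u$.

## 6. Proof of the Results

We first record some standard facts. By (1), functions with values in $[A,1-A]$ satisfy, pointwise and for a constant $b$,
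$$c|g-g'|\le|\ell_g-\ell_{g'}|\le C|g-g'|,\qquad |\ell_g-\ell_{g'}|\le b. \tag{5}$$
Since $c\le\phi''\le C$, a convex combination $\bar g=\sum w_kg_k$ satisfies
$$c\sum w_k\|g_k-\bar g\|^2\le\sum w_kR(g_k)-R(\bar g)\le C\sum w_k\|g_k-\bar g\|^2. \tag{6}$$
If the $\zeta_i$ are adapted, $|\zeta_i|\le b$ and $0<\lambda\le1/b$, then
$$\exp\Big\{\lambda\sum_{i\le k}(\zeta_i-E[\zeta_i|\text{past}])-\lambda^2\sum_{i\le k}E[\zeta_i^2|\text{past}]\Big\} \tag{7}$$
is a supermartingale, because $e^z\le1+z+z^2$ for $|z|\le1$. This yields Bernstein's inequality and its maximal form. If $\beta(j)\propto e^{\eta a_j}$, then, as the entropy of $\beta$ is at most $L$,
$$\max_ja_j\le\eta^{-1}\log\sum_je^{\eta a_j}\le\sum_j\beta(j)a_j+L/\eta. \tag{8}$$
Finally, tilting a distribution by a bounded exponent changes any variance by at most a constant factor.

The first lemma combines the usual cumulative bound with the variance gain (6), which also underlies the star estimator and $Q$-aggregation.

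**Lemma 1.** *Let $g$ be $\hat f$ or $\hat f^{(B)}$, and let $V$ be the average of $\|\tilde f_{\sigma,m}-g\|^2$ over the pairs $(\sigma,m)$ that make up $g$. There is a constant $\lambda_0>0$ such that, for each $0<\lambda\le\lambda_0$, with probability at least $1-e^{-u}$,*
$$\mathcal E(g)\le\frac L{\eta N}+\frac{2u}{\lambda n}+C\lambda\|g-f_*\|^2-cV. \tag{9}$$

**Proof.** Fix $\sigma$ and put $\zeta_{m+1}=(\ell_*-\ell_{\tilde f_{\sigma,m}})(Z_{\sigma(m+1)})$. By concavity of $e^{-\eta\phi}$ and telescoping of the denominators in (2), $\sum_{m<N}\zeta_{m+1}\ge-L/\eta$. Hence (5) and (7) give $Ee^{\lambda H_\sigma}\le1$, where
$$H_\sigma=\sum_{m<N}\big\{\mathcal E(\tilde f_{\sigma,m})-C\lambda\|\tilde f_{\sigma,m}-f_*\|^2\big\}-L/\eta .$$

Let $\bar H$ be the average of $H_\sigma$ over the permutations used, and let $q=\lfloor n/N\rfloor$. For $\hat f$, as in Hoeffding (1963), $q\bar H$ is an average of sums of $q$ independent copies of $H_\sigma$, computed on disjoint blocks. For $\hat f^{(B)}$ we have $q=1$. In both cases Jensen's inequality gives $Ee^{\lambda q\bar H}\le1$. As $qN\ge n/2$, it follows that $\bar H/N\le2u/(\lambda n)$ with probability at least $1-e^{-u}$.

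The average of $\|\tilde f_{\sigma,m}-f_*\|^2$ is $V+\|g-f_*\|^2$. Now apply (6), taking $\lambda_0$ small enough to absorb $C\lambda V$. $\square$

The main task is to bound $V$ from below. Let $S=\{i:\epsilon_i=1\}$, where the $\epsilon_i$ are independent Bernoulli$(t)$ variables, and draw $J$ from $\beta_S$. Write $E_t$ and $P_t$ for expectation and probability over $(S,J)$ given the data. Define
$$D=E_t\|f_J-f_*\|^2,\qquad v=E_t\|f_J-E_tf_J\|^2,\qquad w=E_t\|f_J-\tilde f_S\|^2.$$

**Lemma 2.** *There is a constant $0<c_1\le1$ with the following property. If $0<t\le1/2$, $tu\le c_1\nu$ and $m=nt$, then with probability at least $1-2e^{-u}$,*
$$\nu D\le CL(v+L/m), \tag{10}$$
$$E_t\mathcal E(f_J)\le C\big(\sqrt{Lv/m}+L/m\big), \tag{11}$$
$$v\le2E_t\|\tilde f_S-E_t\tilde f_S\|^2+CL/m. \tag{12}$$
*Inequalities* (10) *and* (11) *also hold for $J=\hat j(S)$.*

**Proof.** Put $\nu_1=c_1\nu$. The constants that appear before $c_1$ is chosen do not depend on it.

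Let $h_j\in\mathbb R^n$ have coordinates $h_{ji}=(\ell_j-\ell_*)(Z_i)$. Use the inner product $\langle a,a'\rangle=n^{-1}\sum a_ia_i'$ with norm $|\cdot|$, and set
$$\bar h=E_th_J,\qquad \rho=|\bar h|,\qquad \hat v=E_t|h_J-\bar h|^2,\qquad \hat w=E_t|h_J-E_t(h_J|S)|^2.$$

*Step 1: two events.* Note that $(L+u)/n\le2L/m$. By (5), Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$ the quantities $|h_j-h_k|^2+L/m$ and $\|f_j-f_k\|^2+L/m$ agree up to constant factors for all $j,k$. A variance is half an average of squared pairwise distances. Hence, after $L/m$ is added to each, $v$, $w$ and $D$ agree up to constant factors with $\hat v$, $\hat w$ and $\hat v+\rho^2$ respectively.

Given $S$, $J$ and the observations in $S$, the remaining observations are independent with law $P$. By Bernstein's inequality, the variable
$$U=\frac{\big|\sum_{i\notin S}(h_{Ji}-\mathcal E(f_J))\big|}{\sqrt{nu}\,\|f_J-f_*\|+u}$$
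satisfies $P\{U>C_0z\}\le2e^{-zu}$ for all $z\ge1$ and a constant $C_0$. Therefore $E(U^2-C_0^2)_+\le Ce^{-u}$. By Markov's inequality, $E_tU^2\le C$ with probability at least $1-e^{-u}$. From now on, fix data in both events.

*Step 2: selection bias.* Let
$$\Gamma=E_t\sum_i(t-\epsilon_i)h_{Ji}=E_t\sum_i(t-\epsilon_i)(h_{Ji}-\bar h_i).$$
Apply (7) to $\zeta_i=-\epsilon_i(h_{ji}-\bar h_i)$, sum over $j$, and use Jensen's inequality. This gives $\lambda\Gamma-\lambda^2m\hat v\le L$ for $0<\lambda\le1/b$, a bound of the type in Russo and Zou (2016). Optimizing over $\lambda$,
$$\Gamma\le C(\sqrt{Lm\hat v}+L). \tag{13}$$

For the weights (2), conditioning on all selectors except $\epsilon_i$ gives the discrete integration by parts formula
$$\Gamma=t(1-t)\sum_iE_t\sum_j\{\beta_{S\setminus\{i\}}(j)-\beta_{S\cup\{i\}}(j)\}h_{ji}.$$
The inner sum is the integral, over $0\le z\le\eta$, of the variance of $h_{ji}$ under the law proportional to $\beta_{S\setminus\{i\}}(j)e^{-zh_{ji}}$. These laws are bounded tilts of $\beta_S$, so $\Gamma\ge cm\hat w$. With (13) and Step 1,
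$$w\le C(\sqrt{Lv/m}+L/m)\le v/2+CL/m .$$
Since $v-w=E_t\|\tilde f_S-E_t\tilde f_S\|^2$, this proves (12).

*Step 3: the lead over $f_*$.* Let $G(S)=\max_j\{-\sum_{i\in S}h_{ji}\}$, which is nonnegative. By (8), or trivially if $J=\hat j(S)$,
$$E_tG\le L/\eta-E_t\sum_i\epsilon_ih_{Ji}.$$
Use the identity $-(1-t)\epsilon_i=(t-\epsilon_i)-t(1-\epsilon_i)$, the bound on $E_tU^2$ and the Cauchy-Schwarz inequality. We obtain
$$(1-t)E_tG+tE_t\big[(n-|S|)\mathcal E(f_J)\big]\le L/\eta+\Gamma+C\big(\sqrt{mD\nu_1}+\nu_1\big). \tag{14}$$
As $\mathcal E(f_J)\ge0$ and $\nu_1\le L$, it follows that, for a constant $C_1\ge1$,
$$E_tG\le C_1\big(L+\sqrt{Lm\hat v}+\rho\sqrt{m\nu_1}\big). \tag{15}$$

*Step 4: a small tilt erases the lead.* Suppose, for a large constant $K$, that
$$m\rho^2\nu_1>K(L^2+Lm\hat v). \tag{16}$$
Let $C_2\ge96C_1$ be a constant, and put
$$\Lambda=C_2\rho\sqrt{m\nu_1},\qquad \tau=\Lambda/(m\rho^2).$$
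Then $\Lambda\ge C_2L$ and $\tau\le C_2/\sqrt K$, so $\tau\le1/b$ once $K\ge b^2C_2^2$. By (15) and Markov's inequality, $P_t\{G\le\Lambda/8\}\ge3/4$.

Independently over $i$, couple $\epsilon_i$ monotonically with a Bernoulli variable $\epsilon_i'$ of mean $t(1+\tau\bar h_i)$. Let $S'=\{i:\epsilon_i'=1\}$ and $\mathcal B=\{j:|h_j-\bar h|\le\rho/2\}$. For $j\in\mathcal B$, the sum $\sum_i(\epsilon_i'-\epsilon_i)h_{ji}$ has mean
$$m\tau\langle\bar h,h_j\rangle\ge\Lambda/2$$
and variance at most $bm\tau|h_j|^2\le3b\Lambda$. By Bernstein's inequality, all these sums exceed $\Lambda/4$, except with probability $Me^{-c\Lambda}$.

Fix $C_2$ so large that $Me^{-c\Lambda}\le1/4$ and $Me^{-\eta\Lambda/8}\le1/2$. Then, with probability at least $1/2$, the set $S'$ satisfies
$$\sum_{i\in S'}h_{ji}\ge\Lambda/8\quad\text{for all }j\in\mathcal B. \tag{17}$$

The likelihood ratio of $S'$ with respect to $S$ has second moment
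$$\prod_i\Big(1+\frac{t\tau^2\bar h_i^2}{1-t}\Big)\le e^{2m\tau^2\rho^2}=e^{2C_2^2\nu_1}=\sqrt L,$$
where we now choose $c_1=1/(4C_2^2)$. By the Cauchy-Schwarz inequality, $S$ itself has property (17) with probability at least $1/(4\sqrt L)$.

When it does, comparison with $f_*$ shows that $\beta_S(\mathcal B)\le1/2$ and that $\hat j(S)\notin\mathcal B$. For either choice of $J$, therefore,
$$\hat v\ge\frac{\rho^2}4P_t\{J\notin\mathcal B\}\ge\frac{\rho^2}{32\sqrt L}.$$
But (16) and $\nu_1\le\sqrt L$ give $\hat v<\rho^2/(K\sqrt L)$, a contradiction if $K\ge32$. So (16) is false, and Step 1 yields (10).

By (10) and (13), the right side of (14) is at most $C(L+\sqrt{Lmv})$. By Chebyshev's inequality $P_t\{|S|>3n/4\}\le4/n$, so the left side is at least $(m/4)\{E_t\mathcal E(f_J)-4b/n\}$. This proves (11). $\square$

**Proof of Theorem 1.** The beta integral shows that, when $t$ is uniform on $(0,1)$, the size of $S$ is uniform on $\{0,\ldots,n\}$ (cf. Owen (1972)). Hence
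$$V=\frac{n+1}N\int_0^1E_t\big[\|\tilde f_S-\hat f\|^2I_{\{|S|<N\}}\big]\,dt. \tag{18}$$

Let $t_0=\min\{N/(2n),\,c_1\nu/u\}$. By Lemma 2, Fubini's theorem and Markov's inequality, with probability at least $1-4e^{-u}$, inequalities (10) and (12) hold on at least half of the interval $[t_0/2,t_0]$. For such $t$,
$$\|\hat f-f_*\|^2\le2E_t\|\tilde f_S-\hat f\|^2+2D\le\frac{CL}\nu\Big(E_t\|\tilde f_S-\hat f\|^2+\frac L{nt}\Big).$$
Also $P_t\{|S|\ge N\}\le2/N\le1/(nt)$. For these $t$, the integrand in (18) is thus at least
$$c(\nu/L)\|\hat f-f_*\|^2-CL/(nt_0).$$
Since $nt_0/N\ge c/(1+s)$, we conclude that
$$V\ge\frac{c\,\nu}{L(1+s)}\|\hat f-f_*\|^2-C\frac LN .$$

Insert this in (9), with $\lambda$ a small constant multiple of $\nu/\{L(1+s)\}$. Then $u/(\lambda n)$ is of order $(L/N)s(1+s)$, and (4) holds with probability at least $1-5e^{-u}$. Replacing $u$ by $3u$ raises the probability to at least $1-\delta$ and changes only the constants.

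For $u\le n$, the choice $\lambda=\lambda_0\sqrt{u/n}$ in (9) gives the bound $C(L/N+\sqrt{u/n})$. Also $\mathcal E(\hat f)\le b$ always. The smallest of the available nonrandom bounds is at most $C\psi$. This completes the proof of Theorem 1.

**Proof of Theorem 2.** Take $Y\equiv1$. A candidate is then determined by its centered loss $\ell_j-\phi(1/2)$, which may be any sufficiently small function of $X$. Write the combined estimator as $g=\sum w_jf_j$.

First let the centered loss be $0$ for $j=1$ and $\gamma=c\min(1,N^{-1}\log M)$ for $j\ge2$. For small $c$ we have $\eta N\gamma\le\log M$, so every weight of $f_1$ is at most $2/3$. By monotonicity of $\phi$ and (5),
$$\mathcal E(g)\ge c\min(1,L/N)\quad\text{with probability one.} \tag{19}$$

For the main example, let $\varepsilon\le1/4$ be a small constant. The constants in (20)-(23) do not depend on it. Put
$$\theta=\varepsilon\min(1,\sqrt{u/n}),\qquad d=\varepsilon\min(1,N\theta^3L/\nu^2),\qquad \Delta=d\theta .$$
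Then $\Delta\ge\varepsilon^5\min(1,\sqrt{u/n},Ls^2/N)$. If $\Delta<L/(\varepsilon N)$, the theorem follows from (19). We may therefore assume that $L\le\varepsilon N\Delta$, in which case $\Delta\ge\varepsilon^5\psi/2$. This assumption gives $N\theta^2\ge\nu/\varepsilon$, and hence $\theta\le d$ and $u\ge3$.

A sum $W$ of $m$ fair signs satisfies the standard bound $P\{W\le-z\}\ge c\exp(-Cz^2/m)$ for $0\le z\le m/2$. So there is an absolute constant $a>0$ such that
$$P\{W\le-a\sqrt{mL}\}\ge cM^{-1/2}\quad\text{whenever }m\ge L.$$
Set $d'=(8/a)d\sqrt{\nu/L}$. Let $X$ consist of independent signs $\xi_1,\xi_3,\ldots,\xi_M$, where $\xi_1$ has mean $-\theta$ and the others have mean zero. The centered losses are
$$d\xi_1\quad(j=1),\qquad 0\quad(j=2),\qquad d'\xi_j+\Delta\quad(j\ge3).$$
Thus $f_1$ is best and every other candidate has excess risk at least $\Delta$. The candidates $j\ge3$ serve to hide $f_1$ on small subsamples.

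The variance in (6) is at most $\sum w_j\|f_j-f_2\|^2$, and $\Delta\le d^2$. Hence
$$\mathcal E(g)\ge\Delta-C\Xi,\qquad \Xi=d^2w_1+(d'^2+\Delta^2)\sum_{j\ge3}w_j. \tag{20}$$

Let $Q$ be the law under which $\xi_1$ has mean $+\theta$ instead. The excess risk is still computed under $P$. For one observation, the likelihood ratio has second moment $1+4\theta^2/(1-\theta^2)$. So every event $F$ satisfies
$$P(F)\ge Q(F)^2e^{-5n\theta^2}. \tag{21}$$
Let $\beta_m$ denote the weights after $m$ observations. The permutations are independent of the data, so $NE_Qw_j\le\sum_{m\ge0}E_Q\beta_m(j)$.

*The weight of $f_1$.* Suppose that $L\le m\le8\nu/\theta^2$. Except with probability $(1-cM^{-1/2})^{M-2}\le C/L$, some $j\ge3$ has cumulative centered loss at most
$$-8d\sqrt{m\nu}+m\Delta\le-5d\sqrt{m\nu}.$$
By Hoeffding's inequality, that of $f_1$ is at least $-2d\sqrt{m\nu}$, except with probability $1/L$. Thus $E_Q\beta_m(1)\le C/L+e^{-\eta d\sqrt m}$ in this range.

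For every $m$, comparison with $f_2$ gives
$$E_Q\beta_m(1)\le e^{-m\theta^2/8}+e^{-\eta m\Delta/2}. \tag{22}$$
Use (22) for $m>8\nu/\theta^2$, and the bound $1$ for $m<L$. Then
$$d^2\sum_mE_Q\beta_m(1)\le C\Big(L+\frac{d^2\nu}{L\theta^2}+\frac d\theta\Big)\le C\Big(L+\frac{d^2\nu^2}{L\theta^2}\Big).$$

*The weights for $j\ge3$.* Comparison with $f_2$ likewise gives
$$E_Q\sum_{j\ge3}\beta_m(j)\le\min\{1,Me^{-m\Delta^2/(8d'^2)}\}+\min\{1,Me^{-\eta m\Delta/2}\}.$$
The sum over $m$ is at most $CL(d'^2/\Delta^2+1/\Delta)$. After multiplication by $d'^2+\Delta^2$, it is at most
$$CL\Big(1+\frac{d'^4}{\Delta^2}\Big)\le C\Big(L+\frac{d^2\nu^2}{L\theta^2}\Big).$$

Both $L$ and $d^2\nu^2/(L\theta^2)$ are at most $\varepsilon N\Delta$. Therefore
$$E_Q\Xi\le C\varepsilon\Delta. \tag{23}$$
For small $\varepsilon$, (20) and Markov's inequality give $Q\{\mathcal E(g)\ge\Delta/2\}\ge1/2$. By (21), this event has $P$-probability at least $e^{-5u/16}/4>e^{-u}$. This completes the proof of Theorem 2.

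**Proof of Corollary 1.** Let $\mathcal E_T$ be the excess risk of the combination for the split $T$, relative to its own candidates. Put $r(u)=C(L/n)(1+u/\nu)^2$. Conditioning on the observations in $T$, Theorem 1 gives $P\{\mathcal E_T>r(z)\}\le e^{-z}$ for $z\ge1$. Hence
$$E(\mathcal E_T-r(u))_+\le\int_u^\infty r'(z)e^{-z}dz\le4r(u)e^{-u}.$$
By convexity the same bound holds with $\operatorname{ave}_T\mathcal E_T$ in place of $\mathcal E_T$. This average thus exceeds $5r(u)$ with probability at most $e^{-u}$. Convexity of $R$ gives the conclusion.

**Proof of Corollary 2.** Apply Lemma 2 to $J=\hat j(S)$, with $2u$ in place of $u$. By (6) and (11),
$$\mathcal E(E_tf_J)\le C(\sqrt{Lv/m}+L/m)-cv\le CL/m .$$

For Theorem 3 we need a version of Lemma 2 that holds with constant probability for a single ordering. For an integer $1\le m\le n/2$, put
$$Q_\sigma(g)=\frac1m\sum_{k=m}^{2m-1}\|\tilde f_{\sigma,k}-g\|^2+\frac Lm .$$
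Say that $\sigma$ *avoids $g$ at level $K$* if $\|g-f_*\|^2\le KL\,Q_\sigma(g)$.

**Lemma 3.** *There are constants $K\ge1$ and $p>0$ such that, for every fixed $\sigma$ and every nonrandom $g$ with values in $[A,1-A]$, $\sigma$ avoids $g$ at level $K$ with probability at least $p$.*

**Proof.** Take $\sigma$ to be the identity, and write $\beta_k$ and $\tilde f_k$ for the weights and the mixture after $k$ observations. Put
$$h=\ell_g-\ell_*,\qquad d^2=Ph^2,\qquad a_j=\ell_g-\ell_j,\qquad v_k=\sum_j\beta_k(j)\|f_j-g\|^2 .$$
We may assume that $d\sqrt m\ge K_0L$ for a large constant $K_0$, since otherwise the term $L/m$ gives the conclusion. In particular, $m$ is large. Let $\mathcal B=\{j:Pa_j^2\le\varepsilon^2d^2/L\}$, with $\varepsilon$ a small constant.

*Step 1: the weights leave $\mathcal B$.* Call a block of $m$ observations good if, for every $j\in\mathcal B$, the partial sums of $\ell_j-\ell_*$ over the block are all at least $-3d\sqrt m$ and the total is at least $4d\sqrt m$. We claim that this has probability at least a constant $p_0>0$. With $W_k=\sum_{i\le k}(h(Z_i)-Ph)$,
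$$\sum_{i\le k}(\ell_j-\ell_*)(Z_i)=k\mathcal E(f_j)+W_k-\sum_{i\le k}(a_j(Z_i)-Pa_j).$$
By the maximal Bernstein inequality, the last sum is at most $d\sqrt m$ for all $j\in\mathcal B$ and $k\le m$, except with probability $M\exp\{-cL\min(\varepsilon^{-2},K_0)\}$. This can be made as small as we wish. By Kolmogorov's inequality, $\min_{k\le m}W_k\ge-2d\sqrt m$ with probability at least $3/4$. There are two cases.

- If $\operatorname{Var}h\ge d^2/2$, the Berry-Esseen theorem bounds $P\{W_m\ge5d\sqrt m\}$ below by an absolute constant, once $K_0$ is large. Both events concerning $W$ are increasing in the variables $h(Z_i)$, so they are positively correlated by Harris's inequality. As $\mathcal E(f_j)\ge0$, the claim follows.
- Otherwise $|Ph|>d/\sqrt2$, so $\mathcal E(f_j)=|Ph-Pa_j|\ge d/2$ on $\mathcal B$. Then $m\mathcal E(f_j)\ge7d\sqrt m$, and the claim follows again.

If the first two blocks are good, comparison with $f_*$ gives $\beta_k(\mathcal B)\le Me^{-\eta d\sqrt m}\le1/2$ for $m\le k<2m$. Hence
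$$v_k\ge cd^2/L,\qquad m\le k<2m. \tag{24}$$
Let $G$ and $G'$ be the values of $\max_j\sum_ia_j(Z_i)$ on the first and second block. The blocks are independent and identically distributed. So with probability at least $p_0^2/2$, both are good and $G'\le G$. We work on this event.

*Step 2: the mixtures leave $g$.* Let $F_k=\eta^{-1}\log\sum_j\exp\{\eta\sum_{i\le k}a_j(Z_i)\}$. By (8),
$$F_{2m}\le G+G'+L/\eta\le2F_m+L/\eta .$$
Telescoping $F_k/k$, we get
$$\sum_{k=m}^{2m-1}\frac m{k+1}\Big(F_{k+1}-F_k-\frac{F_k}k\Big)=\frac{F_{2m}}2-F_m\le CL. \tag{25}$$

The increment $F_{k+1}-F_k=\eta^{-1}\log\sum_j\beta_k(j)e^{\eta a_j(Z_{k+1})}$ is bounded, and its conditional second moment is at most $Cv_k$. By Taylor's formula for the cumulant generating function, it exceeds the $\beta_k$-mean of $a_j(Z_{k+1})$ by at least a constant times the $\beta_k$-variance. By (5), its conditional mean is therefore at least
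$$\sum_j\beta_k(j)Pa_j+c_0\big(v_k-\|\tilde f_k-g\|^2\big)$$
for a constant $c_0>0$. The term in parentheses is nonnegative.

Apply (7) with a small constant $\lambda$, using the maximal inequality and a union bound over $j$. Except with probability $p_0^2/4$, both of the following hold.

- The weighted sum of the increments in (25) falls short of the weighted sum of their conditional means by at most $(c_0/8)\sum v_k+C$.
- For all $j$ and $k$, $\sum_{i\le k}a_j(Z_i)\le kPa_j+(c_0/8)k\|f_j-g\|^2+CL$.

By the second statement and (8),
$$F_k/k\le\sum_j\beta_k(j)Pa_j+c_0v_k/8+CL/m .$$
The weights $m/(k+1)$ lie in $[1/2,1]$, so (25) yields
$$\frac{c_0}2\sum_{k=m}^{2m-1}\big(v_k-\|\tilde f_k-g\|^2\big)\le\frac{c_0}4\sum_{k=m}^{2m-1}v_k+CL.$$
Thus $m^{-1}\sum v_k\le CQ_\sigma(g)$. Together with (24) and (5), this proves the lemma with $p=p_0^2/4$. $\square$

**Proof of Theorem 3.** Let $q=\lceil2u/p^2\rceil$. If $n<4q$, the bound is trivial. Otherwise take $m=\lfloor n/(4q)\rfloor$, so that $m\ge cn/u$, and let $g_\sigma=m^{-1}\sum_{k=m}^{2m-1}\tilde f_{\sigma,k}$.

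For any function $a$,
$$\|a-g_{\sigma'}\|^2\le Q_{\sigma'}(a),\qquad Q_\sigma(g_{\sigma'})\le2Q_\sigma(a)+2Q_{\sigma'}(a).$$
Consequently, if $\sigma$ avoids $g_{\sigma'}$ at a level $K'\ge1$, then
$$\|a-f_*\|^2\le6K'L\{Q_\sigma(a)+Q_{\sigma'}(a)\}\quad\text{for every }a. \tag{26}$$
In particular, one of $\sigma$ and $\sigma'$ avoids $a$ at level $12K'$.

Let $\sigma$ be uniform, and obtain $\sigma'$ from it by exchanging its first two blocks of length $2m$. By Lemma 3, applied conditionally on the second block, $\sigma$ avoids $g_{\sigma'}$ at level $K$ with probability at least $p$. The conditional probability of this event given the data is a $U$-statistic of order $4m$ with values in $[0,1]$. By Hoeffding (1963), it is at least $p/2$, except with probability $e^{-qp^2/2}\le e^{-u}$.

Fix such data. Since $\sigma'$ is also uniform, every function $a$ is avoided at level $12K$ by at least a fraction $p/4$ of all permutations.

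Now group $\sigma_1,\ldots,\sigma_B$ into pairs. Given the data, the events that $\sigma_{2k}$ avoids $g_{\sigma_{2k-1}}$ at level $12K$ are independent, and each has probability at least $p/4$. If $B\ge Cu$, at least a fraction $p/8$ of them occur, except with probability $e^{-u}$. Summing (26) over these pairs, with $a=\hat f^{(B)}$, gives
$$\|\hat f^{(B)}-f_*\|^2\le\frac{CL}B\sum_{k\le B}Q_{\sigma_k}(\hat f^{(B)})\le CLu\Big(V+\frac Ln\Big).$$
Apply Lemma 1 with $\lambda$ a small constant multiple of $1/(Lu)$. Then $\mathcal E(\hat f^{(B)})\le CLu^2/n$ with probability at least $1-3e^{-u}$. Replacing $u$ by $3u$ completes the proof of Theorem 3.

**Proof of Theorem 4.** Use the candidates $f_1$ and $f_2$ from the main example in the proof of Theorem 2, now with $d$ a small fixed constant. Inequalities (20)-(22) remain valid for $\theta\le d$.

For (i), take $\theta=4\sqrt{(\log n)/n}$. By (22), $E_Qw_1\le2/n$ for large $n$. So (20) gives $Q\{\mathcal E(g)\ge d\theta/2\}\ge1/2$, and (21) gives the conclusion.

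For (ii), take $\theta=n^{-1/2}$ and $k=\lceil(\eta d)^{-1}\log n\rceil$. Call an ordering bad if the first $k$ values of $\xi_1$ equal $+1$ and all later partial sums are at least $k$. For fair signs this has probability at least $c2^{-k}n^{-1/2}$. The change of measure argument of (21) then shows that its $P$-probability is at least $n^{-C}$.

Given the data, the $B$ orderings are independent and identically distributed. By Jensen's inequality, all of them are bad with probability at least $n^{-CB}$. In that case $w_1\le(k+1)/n$, and (20) gives $\mathcal E(\hat f^{(B)})\ge c/\sqrt n$. This completes the proof of Theorem 4.
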